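# Minimax rates for the orthogonal series coefficients of a conditional mode

Claude

*Autonomous unpublished manuscript*

**Abstract:** Orthogonal series modal regression describes the conditional mode $m$ through its coefficients $\int m\psi_j$. We determine how accurately one coefficient, or any integral of $m$ against a nonzero continuous weight, can be estimated. Let $m$ have Hölder smoothness $s$ on $[0,1]^d$, and let the design density be bounded above and below. Let the error density have Hölder smoothness $\alpha+1>2$ and a uniformly nondegenerate peak, with otherwise arbitrary dependence on the covariate. For known smoothness and sufficiently large Hölder balls, the minimax root mean squared error is $n^{-\rho+o(1)}$, where
$$\rho=\min\Big\{\frac{\alpha}{2\alpha+3},\ \frac sd,\ \frac{\alpha^2}{2\alpha+3+\alpha d/s}\Big\}.$$
A single multilevel series estimator attains this rate for every coefficient. When the first term is strictly the smallest, a coefficient is no harder to estimate than the mode of one univariate density, and we obtain asymptotically exact confidence intervals. If the joint density is $(\alpha+1)$-smooth in all variables and $s=\alpha$, the middle term changes to $(4\alpha-2)/(4\alpha+6+d)$ and the other two remain.

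**Keywords:** modal regression; orthogonal series; minimax rate; functional estimation; multilevel iteration; moment matching

## 1. Introduction

Modal regression studies the most likely value of a response given its covariates. It is attractive when the conditional distribution is skewed or has heavy tails. Linear models were developed by Lee [1], Kemp and Santos Silva [2], and Yao and Li [3], and partially linear models by Krief [4] and Ullah et al. [5]. Chen et al. [6] and Feng et al. [7] estimated the modal function without parametric restrictions.

Wang and Zhao [8] recently proposed to expand the modal function $m$ in an orthonormal basis and to fit $k$ coefficients by a kernel criterion with bandwidth $h$. They present the separation of coefficient error from truncation error as a main advantage of this approach. However, their bound for the coefficients, $\sqrt{k/(nh^3)}+h^2+k^{-s}$ for a scalar covariate, still contains the truncation error $k^{-s}$ and the variance of all $k$ terms. In mean regression with a uniform design the separation is complete: each coefficient is an expectation, and can be estimated at the parametric rate however rough the curve is. A coefficient of the conditional mode is a nonlinear functional of the distribution. It is therefore unclear whether any method can separate it from the rest of the series.

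The theory of nonlinear functionals suggests that the answer depends on smoothness. Changes of rate are known for integrals of a density [9–11] and for treatment effects [12]. Zhang et al. [13] extended higher-order debiasing to parameters defined by moment equations, and Aronow and Lopatto [14] found the minimax exponent for variance estimation under a rough design. Chang [15] studied modes of marginal outcome distributions, which differ from averages of conditional modes. The closest results are those of Qiao [16] and Chen and Gao [17] on integrals determined by an unknown level surface. They show that a one-dimensional nonparametric rate is optimal and is attained under enough smoothness. To our knowledge, the minimax rate for a coefficient of the conditional mode has not been determined.

We find the minimax exponent for every dimension $d$, every Hölder smoothness $s>0$ of $m$, and every Hölder smoothness $\alpha+1>2$ of the error density. The errors may be heteroscedastic, the peak must be uniformly nondegenerate, and the design density must be bounded above and below. The benchmark is $n^{-\alpha/(2\alpha+3)}$, the optimal rate for the mode of one univariate density [18]. It is attainable for a coefficient when
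$$\frac sd>\frac{\alpha}{(2\alpha+3)\min(1,\alpha-1)}.\tag{1.1}$$
Under the reverse strict inequality, every estimator loses a power of $n$ over sufficiently large Hölder balls, even if the design is known to be uniform. There are two distinct causes. The curvature at the peak may vary roughly with the covariate, and the mode is only a finitely smooth function of the density. We also solve the problem for a jointly smooth density, which is the kind of model used in [6]. The second cause persists there.

The main difficulty in the upper bound is that one must divide by a curvature that has no smoothness in the covariate and is itself a second derivative of a density. We use a recursion that estimates the curvature with a different bandwidth for each earlier increment. This adapts the telescoping idea of multilevel Monte Carlo [19] and multilevel Picard iteration [20]. For the jointly smooth model we use truncated multilinear estimators in the spirit of [11, 12]. The lower bounds use the moment matching method of [21, 22] and the random signs of [10]. A factor $e^{-C\sqrt{\log n}}$ like ours appears in the lower bound of [14].

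Section 2 describes the model, and Section 3 gives the algorithm. Section 4 states the conditions and theorems. Section 5 works out examples, and Section 6 concludes. The proofs are in Appendix A.

## 2. Modal regression and its series coefficients

Let $\mathcal X=[0,1]^d$ and
$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\dots,n.$$
The covariate has density $p$. Given $X=x$, the error has density $g(t\mid x)$ with mode zero. The joint density of $(X,Y)$ is $f(x,y)=p(x)g(y-m(x)\mid x)$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal X)$. Our target is
$$\theta_w=\langle w,m\rangle .$$
If $w$ is a member $\psi_j$ of an orthonormal basis, then $\theta_w$ is the $j$th series coefficient of $m$.

For $a>0$ put $\underline a=\lceil a\rceil-1$. The ball $\mathcal H^a(L)$ consists of the functions whose derivatives of orders $0,\dots,\underline a$ are bounded by $L$, and whose derivatives of order $\underline a$ are Hölder continuous with exponent $a-\underline a$ and constant $L$. Fix $s>0$ and $\alpha>1$, and define
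$$B=2\alpha+3,\qquad D=\frac{\alpha d}{s},\qquad h_0=\Big(\frac{\log n}{n}\Big)^{1/(B+D)},\qquad r=h_0^\alpha .$$

The computations use a local Legendre basis, whatever $w$ may be. For $k\in\{1,2^d,2^{2d},\dots\}$, cut $\mathcal X$ into $k$ congruent cubes. Let $V_k$ be the space of functions that are polynomials of degree at most $\underline s$ on each cube. The orthogonal projection onto $V_k$ is $\Pi_k$, with kernel $\Pi_k(x,x')$. Let $k_0$ be the smallest such $k$ with $k\ge h_0^{-D}$.

Finally, let $\phi$ be an even, infinitely differentiable kernel supported in $[-1,1]$, with $\int\phi=1$ and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. Put $\phi_h(t)=h^{-1}\phi(t/h)$.

## 3. Estimation algorithm and tuning parameters

### 3.1. The multilevel algorithm

**Pilot step.** On each of the $k_0$ cubes $Q$, with centre $x_Q$, maximize the modal criterion
$$\sum_{i\le n/2}1_Q(X_i)\,\phi_{h_0}\{Y_i-u(X_i)\}$$
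over polynomials $u$ in $x-x_Q$ of degree at most $\underline s$ with coefficients in $n^{-1}\mathbb Z\cap[-L,L]$. Call the result $\tilde m\in V_{k_0}$, and put $R_i=Y_i-\tilde m(X_i)$.

**Correction steps.** Take disjoint blocks $I_1,\dots,I_J$ of the remaining observations, of sizes $n_j=\lfloor n/\{4(J-j+1)^2\}\rfloor$. Starting from $\hat\Delta_0=0$, compute
$$\hat\Delta_j(x)=\hat\Delta_{j-1}(x)+\frac{\tau}{n_j}\sum_{i\in I_j}\Pi_{k_j}(x,X_i)\Big\{-\phi_{h_j}'(R_i)+\sum_{\ell=1}^{j-1}\phi_{b_\ell}''(R_i)\,(\hat\Delta_{j-\ell}-\hat\Delta_{j-\ell-1})(X_i)\Big\}.\tag{3.1}$$
Set $\hat m=\tilde m+\hat\Delta_J$. The estimator $\hat\theta_w$ is $\langle w,\hat m\rangle$ clipped to $[-L\|w\|,L\|w\|]$.

Formula (3.1) is a gradient step for the modal criterion, linearized at the pilot. Old increments are large and have low dimension, so they are multiplied by an accurate but noisy curvature estimate. Recent increments are small and have high dimension, so they are multiplied by a crude but stable one.

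### 3.2. Choice of tuning parameters

Let $N$ be a large integer and $c_0$ a small constant, fixed in (A.6) and independent of $n$. Put $\tau=L^{-2}$, $\lambda=2^{-s/N}$, and
$$h_j=\lambda^{j/\alpha}h_0,\qquad k_j=2^{d\lfloor j/N\rfloor}k_0,\qquad b_\ell=(c_0\lambda^\ell/\ell^2)^{1/(\alpha-1)} .$$
Thus $h_j^\alpha=r\lambda^j$ and $k_j\asymp h_j^{-D}$. Given a final bandwidth $h$, let $J$ be the first $j\ge1$ with $h_j\le h$. If $D>\max\{B,(B+D)/\alpha\}$, we take
$$h=\big(ne^{c_1\sqrt{\log n}}\big)^{-1/D}\tag{3.2}$$
with a small constant $c_1>0$. Otherwise we take, with a large constant $C_1$,
$$h=\max\big\{n^{-1/B},\ (\log n)^{C_1}n^{-1/D},\ (\log n)^{C_1}r\big\}.\tag{3.3}$$

## 4. Asymptotic properties

**Condition 1.** *The pairs $(X_i,Y_i)$ are independent and identically distributed, and $L^{-1}\le p\le L$ on $\mathcal X$.*

**Condition 2.** *For every $x$, the density $g(\cdot\mid x)$ belongs to $\mathcal H^{\alpha+1}(L)$ on $\mathbb R$, and $g(0\mid x)-g(t\mid x)\ge L^{-1}\min(t^2,1)$ for all $t$.*

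**Condition 3.** *The function $m$ belongs to $\mathcal H^s(L)$.*

**Condition 4.** *We have $s=\alpha$, and $f$ belongs to $\mathcal H^{\alpha+1}(L)$ on $\mathcal X\times\mathbb R$.*

Condition 2 is a uniform version of the usual requirement of a unique, nondegenerate mode. It allows skewness, secondary peaks and infinite moments. Conditions 1–3 do not require $p$ or $g$ to be continuous in $x$. Condition 4 is used only in Theorem 2. The value $s=\alpha$ is the smoothness that $m$ inherits from $f$ through the implicit function theorem.

Let $\mathcal P$ be the class of distributions satisfying Conditions 1–3, and let $\mathcal P^*$ be the class satisfying Conditions 1–4. Define
$$\mathcal R_n(\mathcal Q)=\inf_{\hat\theta}\sup_{P\in\mathcal Q}\{E_P(\hat\theta-\theta_w)^2\}^{1/2}$$
and
$$\rho_1=\frac\alpha B,\qquad \rho_2=\frac sd,\qquad \rho_3=\frac{\alpha^2}{B+D},\qquad \rho_2^*=\frac{4\alpha-2}{2B+d}.$$
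Below, $L_0$ depends only on $(\alpha,s,d)$, and all bounds are for large $n$.

**Theorem 1** (Arbitrary heteroscedasticity)**.** *Let $\alpha>1$, $s>0$ and $L\ge L_0$. Let $w$ be continuous and not identically zero, and put $\rho=\min(\rho_1,\rho_2,\rho_3)$. There are constants $c,C>0$ such that:*

*(a) If $\rho_1<\min(\rho_2,\rho_3)$, which is equivalent to (1.1), then $c\le n^{\rho}\mathcal R_n(\mathcal P)\le C$.*

*(b) If $\rho_2<\min(\rho_1,\rho_3)$, then $e^{-C\sqrt{\log n}}\le n^{\rho}\mathcal R_n(\mathcal P)\le e^{-c\sqrt{\log n}}$.*

*(c) In all other cases, $(\log n)^{-C}\le n^{\rho}\mathcal R_n(\mathcal P)\le(\log n)^{C}$.*

*The lower bounds hold even if $X$ is known to be uniform. The upper bounds are attained by $\hat\theta_w$, and they hold for this estimator uniformly over all $w$ in the unit ball of $L^2(\mathcal X)$.*

Because $\hat m$ does not depend on $w$, the weight may be estimated or unknown.

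**Corollary 1.** *Assume Conditions 1–3, and choose $h$ as in Section 3.2, so that $h^\alpha=n^{-\rho+o(1)}$. If $\Phi$ is twice continuously differentiable, then $\int\Phi(x,\tilde m(x))\,dx+\langle\partial_y\Phi(\cdot,\tilde m),\hat\Delta_J\rangle$ estimates $\int\Phi(x,m(x))\,dx$ with error $O_p(h^\alpha)$. The average of $\hat m$ over $n$ further independent copies of $X$ estimates $E\,m(X)$ with error $O_p(h^\alpha)$.*

**Theorem 2** (Jointly smooth density)**.** *Let $s=\alpha>1$, so that $D=d$, and let $L$ and $w$ be as in Theorem 1. With $\rho^*=\min(\rho_1,\rho_2^*,\rho_3)$,*
$$(\log n)^{-C}\le n^{\rho^*}\mathcal R_n(\mathcal P^*)\le(\log n)^C .$$
*If $\rho_1<\min(\rho_2^*,\rho_3)$, that is, if $d<(\alpha-1)(2\alpha+3)\min(1,2/\alpha)$, then $\mathcal R_n(\mathcal P^*)\asymp n^{-\rho_1}$.*

**Theorem 3** (Asymptotic normality)**.** *Assume Conditions 1–3 and (1.1). Let $w$ be bounded with $\|w\|>0$, and take $h=n^{-1/B}/\log n$. Let $\varsigma_n^2$ be the variance of $\langle w,\hat m\rangle$ given $\tilde m$. Then, uniformly over $\mathcal P$, we have $\varsigma_n^2\asymp(nh^3)^{-1}$ with probability tending to one, and*
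$$\frac{\langle w,\hat m\rangle-\theta_w}{\varsigma_n}\xrightarrow{d}N(0,1).$$
*Now fix $G\ge2$, and run (3.1) $G$ times with a common pilot and disjoint blocks of sizes $\lfloor n_j/G\rfloor$. Student's $t_{G-1}$ interval based on the $G$ values of $\langle w,\hat m\rangle$ has asymptotically exact coverage for $\theta_w$, uniformly over $\mathcal P$.*

## 5. Examples

**Three or more derivatives.** If $\alpha\ge2$, then $\rho_3\ge\min(\rho_1,\rho_2)$. Four bounded derivatives of the error density correspond to $\alpha=3$, the order of smoothness assumed near the mode in [8]. Theorem 1 then gives $\rho=\min(1/3,s/d)$. For a Lipschitz function of one covariate, each coefficient is estimable at rate $n^{-1/3}$, or at rate $n^{-2/7}$ with three derivatives. The bound of [8] is at best $n^{-2/9}$ for $s=1$.

**Fewer than three derivatives.** All three regimes occur when $1<\alpha<2$. For $\alpha=3/2$ and $d=1$,
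$$\rho=\begin{cases}s,& s\le1/8,\\ 3s/(8s+2),&1/8\le s\le1/2,\\ 1/4,& s\ge1/2.\end{cases}$$

**A joint density with four bounded derivatives.** Theorem 2 gives $\rho^*=1/3$ for $d\le12$, $\rho^*=10/(18+d)$ for $12\le d\le72$, and $\rho^*=9/(9+d)$ for $d\ge72$.

## 6. Conclusions and discussion

Under Conditions 1–3, a coefficient of the conditional mode can be separated from the rest of the series above the threshold (1.1). Below it, the remaining terms slow down every estimator over large Hölder balls, and Theorem 1 gives the exact exponent of the loss. Joint smoothness of the density weakens the effect of a varying curvature but leaves the term $\rho_3$ unchanged.

Our estimators use $\alpha$, $s$ and $L$, and we have not studied adaptation or finite-sample performance. The exact subpolynomial factors outside the first regime remain open. So does the exponent for models between $\mathcal P^*$ and $\mathcal P$, in which the density has some smoothness in $x$.

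## Appendix A

The positive constants $c,C$ may change between occurrences. They depend on neither $n$ nor the distribution, and $n$ is large. Remainders $O(\cdot)$ are uniform in $x$. We use the standard bounds
$$|\Pi_k(x,x')|\le Ck,\qquad\|\Pi_k(x,\cdot)\|^2\le Ck,\qquad\|\Pi_ku\|_\infty\le C\|u\|_\infty .\tag{A.1}$$
Also, $\|u-\Pi_ku\|_\infty\le Ck^{-a/d}$ if $a\le s$ and $u\in\mathcal H^a(C)$ on each cube.

### A.1. Auxiliary lemmas

**Lemma 1.** *Under Conditions 1–3, $\|\tilde m-m\|_\infty\le Cr$ with probability at least $1-n^{-2}$.*

*Proof.* Let $g_0=g(\cdot\mid x)*\phi_{h_0}$. Since $|g_0'-g'|\le Cr$, Condition 2 gives, for bounded $t$,
$$ct^2-Cr|t|\le g_0(0)-g_0(t)\le Ct^2+Cr|t| .$$
Fix a cube $Q$. Rounding the Taylor polynomial of $m$ gives a candidate $u^*$ with $\sup_Q|u^*-m|\le Cr$. For another candidate $u$, put $\delta=\sup_Q|u-u^*|$ and
$$\Xi=1_Q(X)\big[\phi_{h_0}\{Y-u^*(X)\}-\phi_{h_0}\{Y-u(X)\}\big].$$
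The inequalities for $g_0$ and the equivalence of norms on polynomials give $E\Xi\ge(c\delta^2-Cr^2)/k_0$. Moreover, $E\Xi^2\le C\delta^2/(k_0h_0^3)$ and $|\Xi|\le C\delta/h_0^2$.

Suppose that $\delta\ge Mr$ with $M$ large. By Bernstein's inequality, the probability that $u$ scores at least as high as $u^*$ is at most
$$\exp\{-cnk_0^{-1}\min(\delta^2h_0^3,\delta h_0^2)\}\le n^{-cM}.$$
There are at most $n^C$ pairs $(Q,u)$, so a union bound finishes the proof. □

In the upper bounds we condition on a pilot satisfying Lemma 1. Because of clipping, the exceptional event adds at most $C\|w\|^2n^{-2}$ to the mean squared error. Put $\Delta=m-\tilde m$ and $\nu=\underline\alpha\ge1$. For $0\le a\le\nu$, define
$$A_a(x)=\partial_y^{a+1}f(x,\tilde m(x)),\qquad A_a^b(x)=(-1)^{a+1}\int\phi_b^{(a+1)}(y-\tilde m(x))f(x,y)\,dy .$$
Integration by parts and Condition 2 give, with $R=Y-\tilde m(X)$,
$$\|A_a^b-A_a\|_\infty\le Cb^{\alpha-a},\qquad E\{\phi_b^{(a+1)}(R)^2\mid X\}\le Cb^{-2a-3}.\tag{A.2}$$
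Since $g''(0\mid x)\le-2/L$, we have $-L^2\le A_1\le-L^{-2}$. Expanding $\partial_yf(x,m(x))=0$ at $\tilde m(x)$ gives
$$\sum_{a=0}^{\nu}A_a\Delta^a/a!=O(r^\alpha).\tag{A.3}$$
Hence $T=1+\tau A_1$ satisfies $0\le T\le1-L^{-4}$ and
$$\Delta=\tau A_0+T\Delta+O(r^\alpha+r^2).\tag{A.4}$$

Let $T_0=0$, and for $\ell\ge1$ let $T_\ell=1+\tau A_1^{b_\ell}$ and $U_\ell=T_\ell-T_{\ell-1}$. Summation by parts turns (3.1) into
$$\hat\Delta_j=\Pi_{k_j}\Big\{\tau A_0^{h_j}+\sum_{\ell=1}^jU_\ell\hat\Delta_{j-\ell}\Big\}+Z_j^{(1)}+Z_j^{(2)}.\tag{A.5}$$
Here $Z_j^{(1)}$ and $Z_j^{(2)}$ are the terms of (3.1) that contain $\phi'$ and $\phi''$, respectively, centred conditionally on the earlier blocks.

Put $t_\ell=\|U_\ell\|_\infty$. For $N\ge s$, (A.2) gives $t_1\le1-L^{-4}+Cc_0$ and $t_\ell\le Cc_0\lambda^\ell/\ell^2$ for $\ell\ge2$, with $C$ independent of $N$ and $c_0$. Define
$$\|u\|_{(j)}=\max_Q\Big(k_j\int_Qu^2\Big)^{1/2},$$
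where $Q$ runs over the $k_j$ cubes. The projection $\Pi_{k_j}$ does not increase this norm. There is also $C_*=C_*(d,s)\ge1$ with $\|u\|_\infty\le C_*\|u\|_{(j)}$ on $V_{k_j}$. We fix $N$ large and then $c_0$ small, so that
$$C_*^{1/N}\lambda^{-1}t_1+C_*^2\sum_{\ell\ge2}\lambda^{-\ell}t_\ell\le\vartheta:=1-L^{-4}/2 .\tag{A.6}$$

To describe the variance, let $M_0=1$ and
$$\sigma_j^2=\sup_{\|w\|\le1}\operatorname{Var}\langle w,\hat\Delta_j\rangle,\qquad v_j=\max_{1\le i\le j}(n_ih_i^3)^{-1/2},\qquad M_j=1+\max_{1\le i\le j}\frac{\sigma_i}{v_i},$$
$$\Lambda_j=(\log n)^{3+5/(\alpha-1)}\Big\{\frac1{nh_j^D}+\Big(\frac r{h_j}\Big)^{B/(\alpha-1)}\Big\}^{1/2}.$$
Since $h_j$ decreases geometrically, $v_j\le C(J-j+1)(nh_j^3)^{-1/2}$. In particular, $v_J\asymp(nh^3)^{-1/2}$ when $h\le h_0$.

**Lemma 2.** *Suppose that $\max(r,h_0^2)\le h\le h_0$. Then, for $1\le j\le J$ and $\|w\|\le1$,*
$$\|E\hat\Delta_j-\Delta\|_\infty\le Ch_j^\alpha,\tag{A.7}$$
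$$\operatorname{sd}\langle w,Z_j^{(1)}\rangle\le Cv_j,\qquad\operatorname{sd}\langle w,Z_j^{(2)}\rangle\le\Lambda_jM_{j-1}v_j,\tag{A.8}$$
$$M_j\le\max\{M_{j-1},\ C+(\vartheta+\Lambda_j)M_{j-1}\}.\tag{A.9}$$

*Proof.* The assumption gives $J\le C\log n$ and $r^\alpha+r^2\le Cr\lambda^j$ for $j\le J$.

*Bias.* Put $\delta_j=E\hat\Delta_j-\Pi_{k_j}\Delta\in V_{k_j}$. Since $\tilde m\in V_{k_i}$, we have $\|\Pi_{k_i}\Delta-\Delta\|_\infty\le Cr\lambda^i$. Both $A_0^{h_j}-A_0$ and $(T_j-T)\Delta$ are $O(r\lambda^j)$. Therefore (A.4)–(A.6) give
$$\delta_j=\Pi_{k_j}\sum_{\ell=1}^jU_\ell\delta_{j-\ell}+O(r\lambda^j).$$
Let $e_j=C_*^{\{j/N\}}\|\delta_j\|_{(j)}/(r\lambda^j)$, where $\{j/N\}$ is the fractional part. If $N$ does not divide $j$, the norms with indices $j$ and $j-1$ coincide. If it does, then $\|\delta_{j-1}\|_{(j)}\le C_*\|\delta_{j-1}\|_{(j-1)}$. In both cases,
$$C_*^{\{j/N\}}\|\delta_{j-1}\|_{(j)}\le C_*^{1/N}r\lambda^{j-1}e_{j-1}.$$
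For $\ell\ge2$ we have $C_*^{\{j/N\}}\|\delta_{j-\ell}\|_{(j)}\le C_*^2r\lambda^{j-\ell}e_{j-\ell}$. By (A.6), $e_j\le C+\vartheta\max_{i<j}e_i$. As $e_0\le C$, the $e_j$ are bounded, and (A.7) follows.

*Variance.* The first bound in (A.8) follows from (A.2). For $i<j$, use (A.1), (A.7) and the identity $r^2=\log n/(nh_0^{D+3})$ to obtain
$$\sup_xE\hat\Delta_i(x)^2\le Cr^2+Ck_i\sigma_i^2\le\frac{CM_{j-1}^2(\log n)^2}{nh_i^{D+3}}.\tag{A.10}$$
The block $I_j$ is independent of these iterates. Hence (A.2) and Minkowski's inequality give
$$\operatorname{sd}\langle w,Z_j^{(2)}\rangle\le CM_{j-1}v_j\log n\sum_{\ell=1}^{j-1}\Big(\frac{h_j^3}{nb_\ell^5h_{j-\ell}^{D+3}}\Big)^{1/2}.$$
Since $\lambda^\ell=(h_j/h_{j-\ell})^\alpha$, the fraction is at most $C\ell^{10/(\alpha-1)}F_j(h_{j-\ell})$, where
$$F_j(u)=\frac{h_j^3}{nu^{D+3}}\Big(\frac u{h_j}\Big)^{5\alpha/(\alpha-1)}.$$
This is a constant times a power of $u$, so its maximum on $[h_j,h_0]$ is at an endpoint. The endpoint values are
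$$F_j(h_j)=\frac1{nh_j^D},\qquad F_j(h_0)=\frac1{\log n}\Big(\frac r{h_j}\Big)^{B/(\alpha-1)}.$$
This proves (A.8). Finally, $\|U_\ell\Pi_{k_j}w\|\le t_\ell$, so (A.5) gives
$$\sigma_j\le Cv_j+\Lambda_jM_{j-1}v_j+\sum_\ell t_\ell\sigma_{j-\ell}.$$
Since $\sum_\ell t_\ell\le\vartheta$ and $v_j$ is nondecreasing, (A.9) follows. □

The next lemma is a standard moment matching bound, in the form that we need.

**Lemma 3.** *Let $X$ be uniform, and cut $\mathcal X$ into $K$ congruent cubes. On a cube $Q$, let $Y$ have conditional density $f_0(x,y)+\xi_Qu_Q(x,y)$, where $f_0>0$ is a fixed conditional density and $\int u_Q\,dy=0$. Consider two priors under which the $\xi_Q\in[-1,1]$ are independent, and under which each $\xi_Q$ has the same moments of orders below $q$. Suppose that $\int u_Q^2/f_0\,dy\le\varkappa$ for all $Q$ and $x\in Q$, and that $\mu=n\varkappa/K\le1$. Then the two mixture distributions of the sample are within $2K(\mu^q/q!)^{1/2}$ in total variation.*

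*Proof.* Given the design, the cubes are independent. Suppose that $Q$ contains $N_Q$ points. The two mixture likelihood ratios on $Q$, relative to $f_0$, differ by
$$\sum_{|S|\ge q}\big(E_1\xi_Q^{|S|}-E_0\xi_Q^{|S|}\big)\prod_{i\in S}\frac{u_Q}{f_0}(X_i,Y_i),$$
where $S$ runs over sets of points in $Q$. The products are orthogonal under $f_0$. The total variation distance on $Q$ is thus at most $\{\sum_{j\ge q}\binom{N_Q}j\varkappa^j\}^{1/2}$. Apply Jensen's inequality and $E\binom{N_Q}j\le(n/K)^j/j!$, and sum over $Q$. □

### A.2. Proof of Theorem 1 and Corollary 1

**Upper bounds.** Suppose first that $h$ is given by (3.3), with $C_1$ large. Then $r\le h\le h_0$. Also $h^{B+D}\ge(\log n/n)^2$, so $h\ge h_0^2$ and Lemma 2 applies. Since $\max_j\Lambda_j\to0$, (A.9) gives $M_J\le C$. The root mean squared error is therefore at most
$$C\|w\|\{h^\alpha+(nh^3)^{-1/2}\}\le C\|w\|h^\alpha .$$
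This gives the upper bounds in (a) and (c).

The condition in (b) is equivalent to $D>\max\{B,(B+D)/\alpha\}$, so $h$ is given by (3.2). Then $r/h$ and $h_0^2/h$ are polynomially small, and Lemma 2 applies. We have $\Lambda_j\le1/\log n$ except for the last $Cc_1\sqrt{\log n}$ indices, with $C$ independent of $c_1$. By (A.9), each of those last steps multiplies $M_j$ by at most $e^{c_1\sqrt{\log n}}$. Hence $M_J\le Cn^{Cc_1^2}$. On the other hand, $v_J/h^\alpha=n^{-(1-B/D)/2+o(1)}$. For small $c_1$, it follows that $\sigma_J\le n^{-c}h^\alpha$. The error is again at most $C\|w\|h^\alpha$, and now $h^\alpha=n^{-s/d}e^{-(c_1s/d)\sqrt{\log n}}$.

**Proof of Corollary 1.** The bounds just proved hold conditionally on the pilot. They therefore apply to $w=\partial_y\Phi(\cdot,\tilde m)$, and the Taylor remainder is $O(r^2)=O(h^\alpha)$. For the second claim take $w=p$. By the first inequality in (A.10), which also holds for $i=J$, averaging over the new points adds variance at most $C(1+k_J\sigma_J^2)/n$. This is $O(h^{2\alpha})$, because $k_J\le n$ under (3.3), while $k_J=n^{1+o(1)}$ and $\sigma_J\le n^{-c}h^\alpha$ under (3.2). □

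**Lower bounds.** We use the following consequence of Chebyshev's inequality and [23, Theorem 2.15]. Suppose that two priors on a class give mixture distributions within $1/2$ in total variation. If the prior means of $\theta_w$ differ by at least $\varepsilon_n$, and both prior standard deviations are $o(\varepsilon_n)$, then $\mathcal R_n\ge c\varepsilon_n$.

Let $X$ be uniform. Fix a positive, even, smooth density $\bar g$ with bounded derivatives, decreasing on $(0,\infty)$ and equal to $(1-y^2)/2$ on $[-1/2,1/2]$. Fix smooth functions $\chi_1,\chi_2$ supported in $[-1/4,1/4]$, with integral zero, such that
$$\chi_1(y)=y,\quad\chi_2(y)=y^2/2\quad\text{for }|y|\le1/8,\qquad\text{and}\qquad\chi_1'\le1\ \text{ on }\mathbb R.$$
For $\chi_1$ one can multiply $y$ by an even cutoff that is nonincreasing in $|y|$.

Every conditional density below has the form $\bar g+u$, where $u(x,\cdot)$ is supported in $[-1/4,1/4]$, has integral zero, and satisfies $|\partial_y^2u|\le1/2$. Such a function is positive, strongly concave on $[-1/2,1/2]$, and monotone on either side of that interval. Its mode is its only critical point in $(-1/4,1/4)$, and the inequality in Condition 2 holds for $L\ge64$.

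The Hölder conditions follow from a standard interpolation fact. If $b\le1$ and the derivatives of order $j$ of a function are $O(b^{a-j})$ for $0\le j\le\lceil a\rceil$, then the function lies in $\mathcal H^a(C)$.

After a change of sign, $w\ge c$ on some cube $Q_0$. When $\mathcal X$ is cut into $K$ cubes, we let $Q$ range over those inside $Q_0$; there are at least $cK$ of them. On the other cubes we put $u_Q=0$. Let $\varphi_Q$ be the copy, rescaled to $Q$, of a fixed smooth function $\mathcal X\to[0,1]$ that vanishes near the boundary and equals one on a smaller cube.

*(i) The exponent $\rho_1$.* Fix a smooth $\varphi$ with $|\varphi|\le1$ and $\langle w,\varphi\rangle>0$. Compare $\bar g$ with $\bar g+b^{\alpha+1}\varphi(x)\chi_1(y/b)$, where $b=cn^{-1/B}$ and $c$ is small. The modes are $0$ and $b^\alpha\varphi$. The chi-square divergence for one observation is at most $Cb^B$. Hence $\mathcal R_n\ge cn^{-\rho_1}$.

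*(ii) The exponent $\rho_2$.* Let $q=\lceil\sqrt{\log n}\rceil$, $K\asymp ne^{4q}$ and $\delta=K^{-s/d}$. Fix $a>0$ with $a\|\chi_2''\|_\infty\le1/4$, and take
$$f_0=\bar g+\delta\chi_1(y)\sum_Q\varphi_Q(x),\qquad u_Q=a\chi_2(y).$$
The mode is $m=\sum_Q\delta\varphi_Q/(1-a\xi_Q)$, which lies in $\mathcal H^s(C)$.

Let $\xi_Q=i/q$ with probability $2^{1-q}\binom qi$, where $i$ is even under one prior and odd under the other. Up to sign, the difference between the two expectations of a function is $2^{1-q}$ times its $q$th finite difference with step $1/q$. So the moments of orders below $q$ agree, while the expectations of $(1-a\xi_Q)^{-1}$ differ by at least
$$2^{1-q}q^{-q}q!\,a^q\ge\{a/(2e)\}^q .$$
Choose the constant in $K$ so that $\mu\le e^{-4q}$. By Lemma 3, the total variation distance is at most $Cne^{4q-2q^2}\to0$. The prior means of $\theta_w$ differ by at least $c\delta\{a/(2e)\}^q$, and the standard deviations are $O(\delta K^{-1/2})$. Hence $\mathcal R_n\ge n^{-s/d}e^{-C\sqrt{\log n}}$.

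*(iii) The exponent $\rho_3$.* This bound is needed only when $\rho_3\le\rho_1$, that is, when $D\ge(\alpha-1)B$. Let $b=cn^{-1/(B+D)}$, $K\asymp b^{-D}$, $q=\lceil\log n\rceil$ and $\eta=b^\alpha/q^3$. Take
$$f_0=\bar g+\eta^{\alpha+1}\chi_1(y/\eta),\qquad u_Q=b^{\alpha+1}\varphi_Q(x)\chi_1(y/b).$$
Thus $f_0$ has a narrow ripple at its peak, and $u_Q$ moves the mode across the ripple. For small $c$ we have $\mu\le Cnb^{B+D}\le1$. Priors whose moments agree below order $q$ therefore give total variation distance at most $2K/\sqrt{q!}\to0$.

For $x\in Q$ and $|y|\le b/8$, the derivative in $y$ of the conditional density is
$$-y+\eta^\alpha\chi_1'(y/\eta)+b^\alpha\xi_Q\varphi_Q(x).$$
Let $z(t)$ solve $z-\eta^{\alpha-1}\chi_1'(z)=t$, and put $H(t)=\chi_1'(z(t))$. Since $\eta^{\alpha-1}\to0$, each derivative of $H$ is bounded uniformly in $n$, and $\|H-\chi_1'\|_\infty\to0$. The mode on $Q$ is
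$$m=b^\alpha\xi_Q\varphi_Q+\eta^\alpha H(q^3\xi_Q\varphi_Q),\tag{A.11}$$
and it equals $\eta^\alpha H(0)$ elsewhere. For fixed $j$ we have $\eta^\alpha q^{3j}=o(b^\alpha)$. The derivatives of $m$ of order $j$ are thus $O(K^{(j-s)/d})$, and $m\in\mathcal H^s(C)$.

Put $F_Q(\xi)=K\int_Qw\,H(q^3\xi\varphi_Q)$. Then $|F_Q|\le C$. Since $\chi_1'\le1=\chi_1'(0)$ and $\chi_1'(1)=0$, there is $c_2>0$ with $F_Q(0)-F_Q(q^{-3})\ge4c_2$ for all $Q$.

Suppose that a polynomial $P$ of degree below $q$ were within $c_2$ of $F_Q$ on $[-1,1]$. Markov's inequality $\|P'\|_\infty\le q^2\|P\|_\infty$ would give $2c_2\le C/q$, which is false for large $n$. So $F_Q$ is at distance at least $c_2$ from these polynomials. By the Hahn–Banach and Riesz theorems, some signed measure of norm one on $[-1,1]$ annihilates them and integrates $F_Q$ to at least $c_2$. Twice its positive part and twice its negative part are probability measures. We take them as the two priors for $\xi_Q$.

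The first term of (A.11) has the same mean under both priors. The prior means of $\theta_w$ therefore differ by at least $c\eta^\alpha$. The standard deviations are $O(b^{\alpha+D/2})$, which is $o(\eta^\alpha)$ because $D>2\alpha(\alpha-1)$. Hence $\mathcal R_n\ge cn^{-\rho_3}(\log n)^{-3\alpha}$.

Bounds (i) and (ii) prove the lower bounds in (a) and (b). In case (c), $\rho$ equals $\rho_1$ or $\rho_3$, and (i) or (iii) applies. □

### A.3. Proof of Theorem 2

**Lower bounds.** When $s=\alpha$, the cubes in (iii) have side of order $b$. The distributions in (i) and (iii) then belong to $\mathcal P^*$. It remains to obtain the exponent $\rho_2^*$ when $\rho_2^*\le\rho_1$, that is, when $\alpha d\ge2(\alpha-1)B$.

Let $b=cn^{-2/(2B+d)}$, $K\asymp b^{-d}$, $f_0=\bar g$ and $u_Q=b^{\alpha+1}\varphi_Q(x)(\chi_1+\chi_2)(y/b)$. Compare $\xi_Q=0$ with independent random signs. The mode on $Q$ is
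$$m=\frac{b^\alpha\xi_Q\varphi_Q}{1-b^{\alpha-1}\xi_Q\varphi_Q},$$
and the distributions belong to $\mathcal P^*$. Under the random signs, $\theta_w$ has mean at least $cb^{2\alpha-1}$. Its standard deviation is $O(b^{\alpha+d/2})=o(b^{2\alpha-1})$.

Put $\varkappa_0=\int_Q\int u_Q^2/\bar g\le Cb^B/K$. With an independent copy $\xi'$ of the signs, the chi-square divergence of the mixture from the null distribution is
$$E\Big(1+\varkappa_0\sum_Q\xi_Q\xi_Q'\Big)^n-1\le\exp(Kn^2\varkappa_0^2/2)-1\le\exp(Cn^2b^{2B+d})-1 .$$
This is small when $c$ is small. Hence $\mathcal R_n(\mathcal P^*)\ge cn^{-\rho_2^*}$.

**Upper bound.** We keep the pilot and its conditioning, but now put $h_j=2^{-j}h_0$ and $k_j=2^{jd}k_0$. Fix an integer $q_0>(B+d)/(\alpha-\nu)$. Split the remaining data into blocks $I_0,\dots,I_{q_0}$ of sizes of order $n$.

*Step 1: Estimating the derivatives.* On each pilot cube, $\tilde m$ is a polynomial with bounded coefficients. Condition 4 therefore gives $A_a\in\mathcal H^{\alpha-a}(C)$ on each cube. For a block $I$, define
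$$\hat A^I_{a,j}(x)=\frac{(-1)^{a+1}}{|I|}\sum_{i\in I}\Pi_{k_j}(x,X_i)\,\phi_{h_j}^{(a+1)}(R_i).$$
Its mean is $\Pi_{k_j}A_a^{h_j}=A_a+O(h_j^{\alpha-a})$, and
$$\operatorname{Var}\langle u,\hat A^I_{a,j}\rangle\le\frac{C\|u\|^2}{nh_j^{2a+3}},\qquad\operatorname{Var}\hat A^I_{a,j}(x)\le\frac C{nh_j^{d+2a+3}}.\tag{A.12}$$
Put $\tilde A_0=0$ and $\tilde A_a=\hat A^{I_0}_{a,0}$ for $1\le a\le\nu$. The summands of $\tilde A_a$ are $O(h_0^{-d-a-2})$. Apply Bernstein's inequality to its polynomial coefficients on each cube, and note that $A_0=O(r)$. With probability at least $1-n^{-2}$, we obtain $\|\tilde A_a-A_a\|_\infty\le Ch_0^{\alpha-a}$ for $0\le a\le\nu$. We condition on a block $I_0$ for which this holds.

*Step 2: Expanding the root.* Let $\Theta(z)$ be the root near zero of $t\mapsto\sum_{a\le\nu}z_at^a/a!$. It is analytic in a neighbourhood of the compact set
$$\{z:\ z_0=0,\ z_1\le-L^{-2}/2,\ |z_a|\le2L\text{ for all }a\}.$$
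By (A.3), $\Delta=\Theta(A_0,\dots,A_\nu)+O(r^\alpha)$. Taylor's formula at $(\tilde A_0,\dots,\tilde A_\nu)$ gives
$$\Delta=\sum_{q=1}^{q_0}\ \sum_{\mathbf a\in\{0,\dots,\nu\}^q}c_{\mathbf a}\prod_{i=1}^q(A_{a_i}-\tilde A_{a_i})+O(r^\alpha+n^{-1}),\tag{A.13}$$
where the $c_{\mathbf a}$ are known bounded functions of $x$.

By series reversion, the coefficient of $z_0^e$ in $\Theta$, for $e\ge1$, is a polynomial in $1/z_1,z_2,\dots,z_\nu$. In each of its monomials the exponents $e_a$ of $z_a$ satisfy $\sum_{a\ge2}(a-1)e_a=e-1$. Indeed, replacing every $z_a$ by $t^{1-a}z_a$ multiplies the root by $t$. Since $\tilde A_0=0$, the function $c_{\mathbf a}$ vanishes unless
$$\sum_{i=1}^q(1-a_i)\ge1 .\tag{A.14}$$

*Step 3: The estimator.* Write $A_a-\tilde A_a=\sum_{j\ge0}u_{a,j}$, where
$$u_{a,0}=\Pi_{k_0}A_a^{h_0}-\tilde A_a,\qquad u_{a,j}=\Pi_{k_j}A_a^{h_j}-\Pi_{k_{j-1}}A_a^{h_{j-1}}\quad(j\ge1).$$
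Then $\|u_{a,j}\|_\infty\le Ch_j^{\alpha-a}$. Fix $\mathbf a$ satisfying (A.14). For $\mathbf j=(j_1,\dots,j_q)$, put
$$\Omega_{\mathbf j}=\prod_ih_{j_i}^{\alpha-a_i},\qquad\Gamma_{\mathbf j}=\Big(\min_ih_{j_i}\Big)^d\prod_i\big(nh_{j_i}^{B+d}\big)^{-1}.$$
The integral $\int wc_{\mathbf a}\prod_iu_{a_i,j_i}$ is $O(\Omega_{\mathbf j})$. We estimate it without bias by replacing its $i$th factor with the empirical version from block $I_i$.

This estimator has variance at most $C(\log n)^{q-1}\Omega_{\mathbf j}^2\Gamma_{\mathbf j}$. To see this, split each factor into its mean and a centred part. Consider the term whose centred parts have indices in $S\ne\emptyset$. Apply the first bound of (A.12) to a factor in $S$ with the smallest bandwidth, conditionally on the others. Then apply the second bound to the other factors in $S$. The second moment of the term is at most
$$C\Omega_{\mathbf j}^2\Big(\min_{i\in S}h_{j_i}\Big)^d\prod_{i\in S}\big(nh_{j_i}^{B+d}\big)^{-1}.$$
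Adding an index to $S$ multiplies this expression by at least $(nh_0^{B+d})^{-1}=1/\log n$, which proves the variance bound.

Our estimator of $\theta_w$ is $\langle w,\tilde m\rangle$ plus the sum of these unbiased estimators over all $(\mathbf a,\mathbf j)$ with $\Gamma_{\mathbf j}\le1$. The sum is finite, and we clip the result as before. The contribution of $\mathbf a$ to the root mean squared error is at most
$$C(\log n)^{(q-1)/2}\sum_{\mathbf j}\Omega_{\mathbf j}\min(1,\Gamma_{\mathbf j}^{1/2}).\tag{A.15}$$

*Step 4: Bounding (A.15).* If $q=1$, then $a_1=0$. The sum is $\sum_jh_j^\alpha\min\{1,(nh_j^B)^{-1/2}\}\le Cn^{-\rho_1}$.

Let $q\ge2$. Put $W_S=\sum_{i\in S}(\alpha-a_i)$, $W=W_{\{1,\dots,q\}}$, and
$$\zeta=\min_{S\ne\emptyset}\frac{W_S}{|S|(B+d)-d}\in(0,1/2).$$
Applying the definition of $\zeta$ to the sets $\{i:j_i\ge t\}$, for $t=1,\dots,\max_ij_i$, and summing gives
$$\sum_i(\alpha-a_i)j_i\ge\zeta\Big\{(B+d)\sum_ij_i-d\max_ij_i\Big\}.$$
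Each summand of (A.15) is therefore at most $\Omega_{\mathbf j}\Gamma_{\mathbf j}^\zeta\le h_0^{W+d\zeta}$. The indices with $\max_ij_i>C\log n$ contribute $O(n^{-1})$ in total. Thus (A.15) is at most $(\log n)^C(n^{-\beta}+n^{-1})$, where $\beta=(W+d\zeta)/(B+d)$.

Let $S$ attain $\zeta$, and put
$$\ell=|S|,\qquad x_\ell=\frac{\ell}{\ell(B+d)-d},\qquad\omega_\ell=1+\ell(\alpha-1),\qquad e=\max\Big\{0,\ 1-\sum_{i\in S}(1-a_i)\Big\}.$$
By (A.14), at least $e$ indices outside $S$ have $a_i=0$. Hence $W-W_S\ge\alpha e$. Also $W_S\ge\omega_\ell-e$, with equality if $e>0$, so that $0\le e<\omega_\ell$. Therefore
$$\beta=\frac{W-W_S}{B+d}+W_Sx_\ell\ge\frac{\alpha e}{B+d}+(\omega_\ell-e)x_\ell .$$

If $\ell=1$, the right side is $(e/\alpha)\rho_3+(1-e/\alpha)\rho_1$. When $e=0$ the inequality is strict, because $W>W_S$.

If $\ell\ge2$, the right side is at least $\min(\rho_3,\omega_\ell x_\ell)$, and $\omega_2x_2=\rho_2^*$. For $\ell\ge3$ and $\alpha\le2$, we have $\omega_\ell x_\ell\ge(3\alpha-2)/(B+d)\ge\rho_3$. For $\ell\ge3$ and $\alpha\ge2$,
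$$\frac{\omega_\ell x_\ell}{\omega_2x_2}\ge\frac{\ell+1}3\cdot\frac{\ell}{2(\ell-1)}\ge1 .$$

In every case $\beta\ge\rho^*$. Moreover, $\beta>\rho_1$ whenever $\rho_1<\min(\rho_2^*,\rho_3)$. There are finitely many $\mathbf a$, and in (A.13) we have $r^\alpha=(\log n/n)^{\rho_3}$. Both upper bounds follow. □

### A.4. Proof of Theorem 3

It suffices to consider an arbitrary sequence of distributions in $\mathcal P$ and of pilots satisfying Lemma 1. Under (1.1), Lemma 2 applies to the chosen $h$, with $\max_j\Lambda_j\to0$ and $M_J\le C$. The bias is $O(h^\alpha)=o(v_J)$.

Define $w_J=\Pi_{k_J}w$ and, going backwards, $w_j=\Pi_{k_j}\sum_{\ell=1}^{J-j}U_\ell w_{j+\ell}$. These functions are nonrandom given the pilot. By (A.6), $\|w_j\|\le\lambda^{J-j}\|w\|$. By (A.5),
$$\langle w,\hat\Delta_J-E\hat\Delta_J\rangle=\sum_{j=1}^J\langle w_j,Z_j^{(1)}\rangle+\sum_{j=1}^J\langle w_j,Z_j^{(2)}\rangle .$$
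The second sum has standard deviation $o(v_J)$ by (A.8).

The first sum consists of the independent variables $-\tau n_j^{-1}w_j(X_i)\phi_{h_j}'(R_i)$, $i\in I_j$, each centred at its mean. Block $j$ contributes variance at most $C\lambda^{2(J-j)}v_J^2$. Block $J$ contributes at least $cv_J^2$, because $\|w_J\|\to\|w\|$, $A_0^{h_J}$ is bounded, and $f$ is bounded below near the graph of $m$. Hence $\varsigma_n\asymp v_J$.

For fixed $q$, (A.1) shows that the last $q$ functions $w_j$ are uniformly bounded. The summands in those blocks are $O(n^{-1}h^{-2})=o(v_J)$. The other blocks contribute variance at most $C\lambda^{2q}v_J^2$ in total. Letting first $n$ and then $q$ tend to infinity verifies Lindeberg's condition, and the normal limit follows.

The same argument applies with block sizes $\lfloor n_j/G\rfloor$. Given the pilot, the $G$ estimates are independent and identically distributed. After a common normalization they converge jointly to independent standard normal variables. Their Student statistic therefore converges to $t_{G-1}$. □
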